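# Policy-Blind Conformal Selection: When to Deploy the Decisions of an Unknown or Untrusted AI

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that proposes treatments is often a black box to the institution that deploys it. Conformal policy selection screens such proposals with false discovery rate (FDR) control, but its weights contain the AI's decision probabilities, and it presumes that the AI knows nothing about outcomes beyond the recorded covariates. We ask what can be certified from the proposals alone. Suppose treatment $t$ fails with probability $\eta(x,t)$ and is proposed with frequency $\pi(t\mid x)$. We prove that a rule which is not told the policy controls the FDR if and only if it controls the expected average of $\min\{1,\eta/\pi\}$ over the selected units. We then construct rules with finite-sample FDR control that never use $\pi$. One of them remains valid against an AI that sees the calibration data and every potential outcome, and it attains the optimal limiting power. For a deterministic policy, this is the power of an oracle that knows the policy and the outcome model. In a benchmark family, we also determine the optimal rate of the additional loss caused by strategic behavior, including its logarithmic factor.

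**Keywords:** FDR Control; Conformal Selection; Untrusted AI; Partial Identification

## 1 Introduction

Hospitals, lenders and public agencies increasingly receive treatment proposals from AI systems and must decide which ones to follow. Cao, Gao, Saar-Tsechansky and Yin (2026) treat this as a multiple-testing problem. Their *gate* selects proposals so that the expected fraction with a poor outcome is at most $q$. It is calibrated on data logged under a behavior policy $\pi_0$ and reweighted by $\pi/\pi_0$, where $\pi$ is the AI's policy.

The denominator of this ratio is known whenever the log comes from an experiment. The numerator is harder to obtain than it looks. A vendor may return decisions without probabilities. The system may read notes or images that the log does not contain. It may also have seen the calibration data, or be trying to get poor decisions approved.

The obvious remedy is to estimate $\pi$ from the proposals. This can fail even when the estimate and the outcome model are both exact, because choices that look random may carry information about outcomes. Section 5 gives an example in which a nominal FDR of $0.10$ becomes $0.38$. Running the AI on the logged cases does not solve the problem if its inputs were not recorded, or if it behaves differently when audited. We therefore ask: *what can a gate certify when it is told nothing about the policy it is gating?*

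**Our contribution.** We answer this question in three steps.

1. We characterize all valid gates, at every sample size. A proposal must be charged its failure probability divided by the frequency with which the AI makes it, capped at one (Theorem 1). This gives a ceiling on power (Theorem 2).
2. We construct gates with finite-sample FDR control. The first allows the AI arbitrary private information about each unit (Theorem 3). The second allows it to see all the data and coordinate across units, and still reaches the ceiling (Theorem 4).
3. We measure the cost of such coordination. In a benchmark family with effective sample size $M$, it raises the relative power loss from $O(1/M)$ to order $M^{-1/2}$. Adapting to small selectable subpopulations costs a further logarithmic factor (Theorem 5).

## 2 Related Work

### 2.1 Safe Deployment and Partial Identification

Cao et al. (2026) gate a fixed policy using known or estimated weights, or a correct outcome model. Prinster et al. (2026) constrain a policy whose likelihoods can be computed, and Jin and Egami (2026) learn a policy with a bound on harm. Our adversarial model follows the viewpoint of AI control (Greenblatt et al., 2024).

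The closest population-level work is the *mixing problem* of Manski (1997), who bounds outcomes under an unknown assignment rule from experimental marginals. The Fréchet bound behind our charge belongs to that analysis. Choi (2026) maximizes the worst-case yield of a selection under partially identified label shift, taking the observable distributions as known. Here those distributions are unknown, and the guarantees account for finite calibration data.

### 2.2 Conformal Inference and Selection

Conformal selection, including the device of counting only failed calibration units, is due to Jin and Candès (2023a). Algorithm 1 uses the auxiliary $p$-values and pruning of Jin and Candès (2023b), with unnormalized weights as in Harrison (2012). Conformal sensitivity analysis assumes bounds on a likelihood ratio (Jin, Ren and Candès, 2023; Yin et al., 2024). Our bound $1/\pi_0$ needs no sensitivity parameter, and we show that it leads to optimal selection.

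Su (2018) shows that adversarial non-null $p$-values can inflate the FDR of the Benjamini–Hochberg (BH) procedure. Gazin, Blanchard and Roquain (2024) and Song, Jin and Candès (2026) give envelopes for conformal $p$-values that hold over all thresholds with high probability. Converting these directly into FDR bounds spends the failure probability and introduces a factor $\sqrt{\log M}$. Our envelope holds in expectation, covers every possible assignment of treatments, and comes with a matching lower bound.

The proofs also use a randomization argument like that of Barber (2020), reverse martingales as in Storey, Taylor and Siegmund (2004), and a constrained-risk argument in the style of Brown and Low (1996).

## 3 Preliminaries: Gating an Unknown Policy

### 3.1 Problem Setup

Units $(X_i,Y_i(0),\dots,Y_i(k-1))$, $i\le n+m$, are i.i.d. from a law $P$. Covariates lie in a standard Borel space $\mathcal X$, and their law $P_X$ has no atoms. Treatments lie in $\mathcal T=\{0,\dots,k-1\}$. Given a known threshold function $c(\cdot)$, define the failure indicators and the risk
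$$L_i(t)=\mathbf 1\{Y_i(t)\le c(X_i)\},\qquad L_i=L_i(T_i),\qquad \eta(x,t)=\mathbb P(L_i(t)=1\mid X_i=x).$$

The *log* consists of $(X_i,T_i,Y_i(T_i))$ for $i\le n$. Each logged treatment is drawn from a known $\pi_0(\cdot\mid X_i)>0$, independently of everything else given $X_i$. For each test unit $j\le m$, the AI proposes a treatment $T_{n+j}$.

A *gate* maps the log, the pairs $(X_{n+j},T_{n+j})$ and an independent random seed to a set $\mathcal S\subseteq\{1,\dots,m\}$. It has no other access to the AI. Its error rate and its fraction of true discoveries are
$$\mathrm{FDR}=\mathbb E\left[\frac{\sum_{j\in\mathcal S}L_{n+j}}{1\vee|\mathcal S|}\right],\qquad \mathrm{TP}=\frac1m\sum_{j\in\mathcal S}(1-L_{n+j}).$$
The ratio inside the expectation is the false discovery proportion (FDP).

**Definition 1.** A target policy is:

- *deterministic* if $T_{n+j}$ is a fixed function of $X_{n+j}$;
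- *informed* if $T_{n+j}$ is drawn, independently across units, from a fixed kernel given the unit's covariates and potential outcomes;
- *strategic* if the vector of proposals is any randomized function of all $n+m$ units and the log.

Each class contains the previous one. A gate is *valid* for a class if $\mathrm{FDR}\le q$ for every $P$ and every policy in the class, where $q\in(0,1)$ is fixed.

### 3.2 The Charge and the Power Benchmark

An informed policy has an *apparent policy* $\pi(t\mid x)=\mathbb P(T_{n+j}=t\mid X_{n+j}=x)$. The stochastic policies of Cao et al. are the informed policies that ignore the potential outcomes. Define the *charge*
$$\ell(x,t)=\min\Big\{1,\frac{\eta(x,t)}{\pi(t\mid x)}\Big\},$$
with $\ell=1$ where $\pi=0$. Write $\ell_j=\ell(X_{n+j},T_{n+j})$ and $\bar\ell(\mathcal S)=\sum_{j\in\mathcal S}\ell_j/(1\vee|\mathcal S|)$.

For $v\ge0$, let
$$\beta(v)=\max\big\{\mathbb E[\phi(1-\ell)]:\ \phi:\mathcal X\times\mathcal T\to[0,1],\ \ \mathbb E[\phi\ell]\le v\,\mathbb E[\phi]\big\},$$
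where expectations are over one test pair. This is the power of the oracle of Sun and Cai (2007), with $\ell$ in place of the local false discovery rate. Let $\bar\beta$ be the least concave majorant of $\beta$ on $[0,\infty)$.

## 4 Policy-Blind Selection with FDR Control

### 4.1 What Every Valid Gate Must Control

**Theorem 1.** *For any gate and any $n,m$, the following are equivalent.*

1. *The gate is valid for deterministic policies.*
2. *The gate is valid for informed policies.*
3. *$\mathbb E[\bar\ell(\mathcal S)]\le q$ for every $P$ and every informed policy.*

**Theorem 2.** *Fix $P$ and an informed policy. There are a law and an informed policy with the same distribution of observed data under which every gate valid for deterministic policies satisfies*
$$\mathbb E[\mathrm{TP}]\le\bar\beta(q+m^{-1/4})+2m^{-1/4}.$$
*Under the same law and policy, for every $\varepsilon>0$ and every sequence of such gates with $m\to\infty$ and $n$ arbitrary,*
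$$\limsup\,\mathbb P\big(\mathrm{TP}\ge\beta(q)+\varepsilon\big)<1.$$

*Discussion.* A gate that protects against all unknown deterministic policies automatically protects against an AI that knows each unit's outcomes. The reason is that finitely many observations cannot distinguish randomness from a rapidly varying function of $x$.

Condition 3 binds even when the AI is honest. A proposal made one time in five is charged five times its risk, up to the cap. Theorem 2 says that no gate reliably exceeds $\beta(q)$. The majorant $\bar\beta$ appears in the bound on the mean because a gate may draw its level at random.

### 4.2 Non-asymptotic FDR Guarantee When the Policy Is Informed

Fix a score $s:\mathcal X\times\mathcal T\to\mathbb R$ before the data are drawn, with small values marking promising proposals. Put
$$s_i=s(X_i,T_i),\qquad w_i=\frac1{\pi_0(T_i\mid X_i)},\qquad A(\tau)=\sum_{i\le n}w_iL_i\mathbf 1\{s_i\le\tau\}.$$
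Define $p_j^{(j)}=0$ and, for $l\neq j$,
$$p_j=\frac{A(s_{n+j})+w_{n+j}}{n+1},\qquad p_l^{(j)}=\frac{A(s_{n+l})+w_{n+j}\mathbf 1\{s_{n+j}\le s_{n+l}\}}{n+1}.\tag{1}$$

> **Algorithm 1: Policy-Blind Selection**
>
> 1. Compute the $p$-values in (1).
> 2. For each $j$, let $K_j$ be the number of BH rejections at level $q$ among $(p_l^{(j)})_{l\le m}$. Set $\mathcal C=\{j:p_j\le qK_j/m\}$.
> 3. Draw $u\sim\mathrm{Unif}(0,1)$. Let $\kappa$ be the largest integer with $\#\{j\in\mathcal C:uK_j\le\kappa\}\ge\kappa$.
> 4. Output $\mathcal S=\{j\in\mathcal C:uK_j\le\kappa\}$.

**Theorem 3.** *For every score and all $n,m$, Algorithm 1 is valid for informed policies.*

*Discussion.* The weights have no numerator, and we divide by $n+1$ rather than by their sum. As a result, the $p$-value estimates the failure mass summed over all treatments with a small score. This need not cost a factor $k$, since treatments that the AI does not propose can be given large scores. A natural choice is $s=\hat\eta/\hat\pi$, truncated at a large value and fitted on earlier data. Errors in $\hat\pi$ then affect only power.

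### 4.3 Non-asymptotic FDR Guarantee When the Policy Is Strategic

A strategic AI can withhold good proposals so that the selection threshold lands where the log happens to be optimistic. We therefore bound the failures at all thresholds at once.

Assume $\pi_0\ge1/B$, and fix $J$ scores before the data are drawn. Define
$$M=\Big(\frac B{n+1}+\frac1m\Big)^{-1},\qquad \delta=\frac1{\sqrt{Mq}},$$
$$b_0(h)=\Big(\sqrt h+\sqrt{2\log_2(2Jq/h)/M}\Big)^2,\qquad b(h)=(1+\delta)\,b_0(h).$$
Here $h$ ranges over the grid of values $h_a=Ba/(n+1)\le q$, for $a=1,2,\dots$

> **Algorithm 2: Envelope Selection**
>
> 1. Keep each logged record $i$ independently with probability $w_i/B$.
> 2. For each score $s$, set $p^s(\tau)=\frac B{n+1}\big(1+\#\{i\text{ kept}:L_i=1,\ s_i\le\tau\}\big)$ and $\mathcal S(s,h)=\{j:p^s(s_{n+j})\le h\}$.
> 3. Call $(s,h)$ *feasible* if $b(h)\le q|\mathcal S(s,h)|/m$.
> 4. Output a feasible set maximizing $|\mathcal S(s,h)|/m-b(h)$, and call the maximum $\hat\beta$. If no pair is feasible, output $\emptyset$ and set $\hat\beta=0$.

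For the power statement, let $E_1,E_2,\dots$ enumerate a countable algebra generating the Borel sets of $\mathcal X\times\mathcal T$. We call the functions $1-\mathbf 1_{E_i}$ the *universal scores*.

**Theorem 4.**

1. *For any scores and all $n,m$, Algorithm 2 is valid for strategic policies. This remains true if the AI also sees the gate's seed.*
2. *Let $n,m\to\infty$, and use the first $J$ universal scores, with $J\to\infty$ and $\log J=o(M)$. For every $P$ and every informed policy with $\mathbb P(\ell<q)>0$,*
$$\mathbb P\big(\mathrm{TP}\ge\beta(q)-\varepsilon\big)\to1\qquad\text{for all }\varepsilon>0.$$

*Discussion.* Theorems 2 and 4 identify $\beta(q)$ as the largest power that can be guaranteed with probability tending to one. A single gate attains it without knowing $\eta$ or $\pi$. For a deterministic policy, $\ell=\eta$ on every proposal, so $\beta(q)$ equals the power of the oracle that knows both.

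The universal scores serve to show that no modeling assumption is needed. In practice one would use a few fitted scores.

### 4.4 Optimal Rates: What Strategic Behavior Costs

Informed and strategic policies lead to the same limit, but the limit is approached at different rates. Fix $q<1/2$ and $k\ge2$. Let $X\sim\mathrm{Unif}[0,1]$ and $\pi_0\equiv1/k$, and take $B=k$.

Say that treatment $t$ has *scale* $r\in(0,1]$ if $\eta(x,t)=\min\{1,x/r\}$. If the AI always proposes this treatment, the oracle selects $x\le2qr$, and $\beta(q)=2q(1-q)r$. Define a gate's relative loss and a reference rate by
$$\Delta(r)=\sup\Big\{1-\frac{\mathbb E[\mathrm{TP}]}{2q(1-q)r}\Big\},\qquad \omega(r)=\sqrt{\frac{\log(e/r)}{Mr}}.$$
The supremum is over $t\in\{0,1\}$ and all laws in which $t$ has scale $r$, with the AI always proposing $t$. The loss is thus measured on an honest AI.

**Theorem 5.** *There are constants $c,C>0$, depending only on $q$, such that the following hold.*

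1. *Some gate valid for informed policies has $\Delta(r)\le C/(Mr)$ for all $r$.*
2. *Algorithm 2, with two fixed scores, has $\Delta(r)\le C\omega(r)$ for all $r$.*
3. *Every gate valid for strategic policies satisfies, for each $r$ with $\omega(r)\le c$,*
$$\Delta(r)\ge c\,\omega(r)\qquad\text{or}\qquad\Delta(1)\ge c\,r^{-1/4}\omega(1).$$

*Discussion.* At $r=1$, parts 2 and 3 show that the optimal loss has order $M^{-1/2}$. The logarithm is also necessary. If a gate achieves $\Delta(1)\le C'\omega(1)$, then part 3 forces $\Delta(r)\ge c\,\omega(r)$ whenever $r<(c/C')^4$ and $\omega(r)\le c$. The adversary in the proof only chooses between two constant policies, and it does not see the seed. Secret randomization therefore cannot remove this cost.

## 5 Numerical Examples

Both examples are closed-form calculations.

### 5.1 Correct Weights and a Correct Outcome Model Are Not Enough

Let the $k$ potential outcomes be i.i.d., continuous and independent of $X$. Use a constant threshold with failure probability $\eta<q$, and uniform logging. The AI chooses uniformly among a unit's failing treatments if there are any, and uniformly among all treatments otherwise.

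By symmetry, the apparent policy is uniform, so $\pi/\pi_0\equiv1$. With these weights and the true residual score, all $p$-values of Cao et al. are equal and converge to $\eta$. Their procedure selects everyone with probability tending to one, and its FDR tends to $1-(1-\eta)^k$. For $k=5$, $\eta=0.09$ and $q=0.10$, this is $0.376$. Their theorems are not contradicted, because this AI violates their assumption on the shift.

The charge here is $0.45$. By Theorem 1, a valid gate selects anyone at all with probability at most $0.10/0.45$. If the AI instead commits to one treatment, the charge is $0.09$ and $\beta(q)=0.91$, which corresponds to selecting everyone.

### 5.2 The Cost of Breaking Ties at Random

Let $X\sim\mathrm{Unif}[0,1]$ and $\eta(x,t)=x$ for all $t$. An honest AI that randomizes uniformly over $d$ treatments has $\ell=\min\{1,dx\}$. Hence $\beta(q)=2q(1-q)/d$ for $q\le1/2$. Its outcomes do not depend on $d$, but the power that can be guaranteed falls by a factor $d$.

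## 6 Discussion

The AI's decision probabilities can be removed from conformal policy selection. The limiting cost is set by how predictable the proposals are from the recorded covariates. Since $\ell\ge\min_t\eta(\cdot,t)$, no informed policy has a larger $\beta(q)$ than the best deterministic one. An AI whose advantage comes from unrecorded inputs can be credited for it only through further evidence, such as logs that contain those inputs.

The results assume a known, unconfounded behavior policy and a common covariate law. The AI may choose treatments but may not alter the units. Theorem 5 concerns one benchmark family, and we have not optimized the constants in Algorithm 2.

## Appendix A: Proofs

### A.1 Notation

For $E\subseteq\mathcal X\times\mathcal T$, define the proposal mass and the total failure mass
$$G(E)=\sum_t\mathbb E[\pi(t\mid X)\mathbf 1_E(X,t)],\qquad H(E)=\sum_t\mathbb E[\eta(X,t)\mathbf 1_E(X,t)].$$
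For a given score, $G(\tau)$ and $H(\tau)$ refer to $E=\{s\le\tau\}$. Put $\widetilde{\mathrm{TP}}=m^{-1}\sum_{j\in\mathcal S}(1-\ell_j)$.

For Algorithm 2, let $N(s,h)$ count the test units $j$ for which some $t$ has $L_{n+j}(t)=1$ and $p^s(s(X_{n+j},t))\le h$. This count does not depend on the proposals, and it bounds the number of failures in $\mathcal S(s,h)$. Set
$$Z=\max_{s,h}\frac{N(s,h)}{m\,b_0(h)},$$
with $Z=0$ if the grid is empty.

### A.2 Lemmas

**Lemma 1 (Least favorable policy).** *Under an informed policy, the probability that $L_{n+j}=1$ given the observed data is at most $\ell_j$. There are a law and an informed policy with the same $P_X$, $\eta$, $\pi$ and observed-data distribution under which, given the observed data, the $L_{n+j}$ are independent $\mathrm{Bernoulli}(\ell_j)$.*

*Proof.* The units are independent, and $\mathbb P(T=t,L(t)=1\mid X)\le\min\{\pi,\eta\}$. This gives the first claim.

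For the second, draw $X\sim P_X$ and $T\sim\pi(\cdot\mid X)$. Then draw the $L(t)$ independently, with mean $\ell(X,t)$ if $T=t$ and mean $(\eta-\pi)_+/(1-\pi)$ otherwise. Here $\eta$ and $\pi$ are evaluated at $(X,t)$. The mean of $L(t)$ given $X$ is $\min\{\pi,\eta\}+(\eta-\pi)_+=\eta$.

Finally, draw $Y(t)$ from its original law given $(X,L(t))$. Each pair $(X,Y(t))$ keeps its law, so the log does too. The conditional law of $T$ given $X$ and the potential outcomes is the required policy. ∎

**Lemma 2 (Envelope).** $\mathbb E(Z-1)_+\le\delta$.

*Proof. Step 1: reduction to uniforms.* Fix a score. Let $\sigma_i=s_i$ if record $i$ is kept and fails, and $\sigma_i=\infty$ otherwise. Let $\sigma_j'=\min\{s(X_{n+j},t):L_{n+j}(t)=1\}$, with $\min\emptyset=\infty$. These are two independent i.i.d. samples. For finite $\tau$,
$$\mathbb P(\sigma_i\le\tau)=H(\tau)/B,\qquad D(\tau):=\mathbb P(\sigma_j'\le\tau)\le H(\tau).$$
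By the quantile transform, we may take independent uniforms $U_i,U_j'$ such that $\sigma_i\le\tau\iff U_i\le H(\tau)/B$ and $\sigma_j'\le\tau\iff U_j'\le D(\tau)$.

Every grid index has $a\le n$. If unit $j$ is counted in $N(s,h_a)$, then $\sigma_j'<\infty$ and fewer than $a$ of the $\sigma_i$ are at most $\sigma_j'$. Hence $U_j'\le H(\sigma_j')<BU_{(a)}$. Let $\hat F$ be the empirical distribution function of the $U_j'$, and let $t_a=\min\{1,BU_{(a)}\}$. Then
$$\frac{N(s,h_a)}{mh_a}\le Z_a:=\frac{\hat F(t_a)}{t_a}\cdot\frac{(n+1)U_{(a)}}a.$$

*Step 2: a maximal inequality.* Condition on $(U_{(a')},\hat F(t_{a'}))_{a'>a}$. Then $U_{(a)}/U_{(a+1)}$ is the maximum of $a$ uniforms, with mean $a/(a+1)$. Given also $U_{(a)}$, the mean of $\hat F(t_a)/t_a$ is $\hat F(t_{a+1})/t_{a+1}$. So $(Z_a)$ is a reverse martingale.

Let $\rho=mB/(n+1)$ and $0\le\lambda<1/(1+\rho)$. Given $U_{(a)}$, the variable $mh_aZ_a$ is binomial or constant, with mean $mBU_{(a)}$. Therefore
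$$\mathbb Ee^{\lambda mh_aZ_a}\le\mathbb Ee^{\rho(e^\lambda-1)(n+1)U_{(a)}}\le\{1-\rho(e^\lambda-1)\}^{-a}\le\{1-(1+\rho)\lambda\}^{-a\rho/(1+\rho)}.$$
The second inequality is Jensen's, because $U_{(a)}$ times an independent $\mathrm{Gamma}(n+1)$ variable is $\mathrm{Gamma}(a)$. The third follows by comparing logarithmic derivatives and using $e^{-\lambda}\ge1-\lambda$.

Note that $a\rho/(1+\rho)=Mh_a$. Doob's inequality with $(1+\rho)\lambda=x/(1+x)$ gives
$$\mathbb P\Big(\max_{a'\ge a}Z_{a'}\ge1+x\Big)\le e^{-Mh_a\psi(x)},\qquad\psi(x)=x-\log(1+x).$$

*Step 3: dyadic blocks.* For $i\ge1$, consider the grid points in $(q2^{-i},q2^{1-i}]$. Put
$$\nu_i=Mq2^{-i},\qquad y_i=i+\log_2J,\qquad x_i=\sqrt{2y_i/\nu_i}+y_i/\nu_i.$$
On this block, $Mh/2\le\nu_i\le Mh$ and $\log_2(2Jq/h)\ge y_i$. Hence $b_0(h)\ge(1+x_i)h$. Also $\nu_i\psi(x_i)\ge y_i$, because $1+z+z^2/2\le e^z$ for $z\geq0$.

The function $\psi$ is convex with $\psi'(x)=x/(1+x)$. So the contribution of this score and block to $\mathbb E(Z-1)_+$ is at most
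$$\frac1{1+x_i}\int_{x_i}^\infty e^{-\nu_i\psi(x)}\,dx\le\frac{e^{-y_i}}{\nu_ix_i}\le\frac{\delta}{J\sqrt2}\Big(\frac{\sqrt2}e\Big)^i.$$
The sum over $i$ and the $J$ scores is less than $\delta$. ∎

**Lemma 3 (Certified power).** *Algorithm 2 always satisfies*
$$\mathrm{TP}\ge\hat\beta\Big\{1-\frac q{1-q}(Z-1)_+\Big\}.\tag{2}$$
*There are also absolute constants $c_0,C_0>0$ with the following property. Take an informed policy, one of the scores, and $\tau$ with $G=G(\tau)>0$ and $H=H(\tau)$. If $z\in(0,1]$, $H\le(1-z)qG$ and $MqGz^2\ge C_0\log(eJ/G)$, then*
$$\mathbb P(\hat\beta\ge G-H-zG)\ge1-2e^{-c_0MqGz^2}.$$

*Proof.* At the chosen pair, $\mathrm{TP}\ge|\mathcal S|/m-b_0Z\ge\hat\beta-b\,(Z-1)_+$. Feasibility gives $b\le q\hat\beta/(1-q)$, which proves (2).

Put $d=zqG$. For large $C_0$, the grid spacing is at most $1/M\le d/8$. Choose a grid point $h\in[H+d/4,H+d/2]$, so that $d/4\le h\le qG$. Then
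$$\log_2\frac{2Jq}h=\log_2\frac{2J}G+\log_2\frac{qG}h\le\frac{2qG}h\log\frac{eJ}G\le\frac{2Md^2}{C_0h}.$$
It follows that $b_0(h)\le h+4d/\sqrt{C_0}+16d/C_0$. Since $\delta\le z/\sqrt{C_0}$, a large $C_0$ gives
$$b(h)\le H+3d/4\le(1-z/4)qG.$$

The count in $p^s(\tau)$ is $\mathrm{Bin}(n,H/B)$, and the number of proposals with score at most $\tau$ is $\mathrm{Bin}(m,G)$. By Bernstein's inequality, with the stated probability the first is at most $(n+1)(H+d/8)/B$ and the second is at least $(1-z/4)mG$. On this event, $p^s(\tau)\le h$ and $|\mathcal S(s,h)|/m\ge(1-z/4)G$. So $(s,h)$ is feasible, with value at least $G-H-zG$. ∎

From here on, $C$ denotes constants that depend only on $q$.

**Lemma 4 (Near-optimal gates use their whole budget).** *In the setting of Section 4.4, let the AI always propose a treatment $t\in\{0,1\}$ of scale $r$, and suppose $\mathrm{FDR}\le q$. Put $\Delta'(r)=\Delta(r)_++1/(mr)$. Then*
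$$q-\mathrm{FDR}\le C\Delta'(r).$$
*If $\Delta'(r)$ is below a constant depending only on $q$, then with probability at least $q/2$,*
$$|\mathcal S|\ge\frac{qmr}2\qquad\text{and}\qquad\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\ell_j(1-\ell_j)\ge\frac{q^2}{64}.\tag{3}$$

*Proof.* Here $\ell_j=\min\{1,X_{n+j}/r\}$. With $f=\bar\ell(\mathcal S)$, we have $\mathrm{FDR}=\mathbb Ef$ and $\mathbb E\,\mathrm{TP}=\mathbb E\,\widetilde{\mathrm{TP}}$.

For $y\in[0,1]$, let $\xi(y)=\#\{j:X_{n+j}\le ry\}/(mr)-y$, and write $\|\xi\|$ for its supremum norm. Conditioning on the number of points in $[0,r]$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\xi\|^2\le C/(mr)$. For $\theta\in[0,1]$,
$$|\mathcal S|(\theta-f)\le\sum_j(\theta-\ell_j)_+=mr\Big(\frac{\theta^2}2+\int_0^\theta\xi\Big).\tag{4}$$
Let $g=\min\{f,1/2\}$ and take $\theta=2g$. This yields
$$\widetilde{\mathrm{TP}}/r\le2g(1-g)+I(g),\qquad I(g)=\frac{1-g}g\int_0^{2g}\xi.$$
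If $g=0$, then $\mathcal S$ is empty almost surely, and we set $I(0)=0$.

We have $|I|\le2\|\xi\|$, and $I$ is $C\|\xi\|$-Lipschitz on $[q/2,1/2]$. Hence
$$I(g)\le I(q)+C\|\xi\|\,|g-q|\le I(q)+(g-q)^2+C\|\xi\|^2.$$
Expand $2g(1-g)$ around $q$ and use $\mathbb EI(q)=0$ to obtain
$$2(1-2q)(q-\mathbb Eg)+\mathbb E(g-q)^2\le C\Delta'(r).$$
Since $\mathbb Eg\le\mathbb Ef\le q$, the first claim follows. So does $\mathbb P(f>1/2)\le C\Delta'(r)$.

Taking $\theta=1$ in (4) gives $\widetilde{\mathrm{TP}}/r\le1/2+\|\xi\|$. For small $\Delta'(r)$, the mean of $\widetilde{\mathrm{TP}}/r$ is at least $q(1-\Delta'(r))$. Therefore
$$\mathbb P(\widetilde{\mathrm{TP}}\ge qr/2)\ge q-2q\Delta'(r)-2\mathbb E\|\xi\|.$$
Thus, for small $\Delta'(r)$, the event $\{f\le1/2,\ \|\xi\|\le q/8,\ \widetilde{\mathrm{TP}}\ge qr/2\}$ has probability at least $q/2$. On this event, $qmr/2\le|\mathcal S|\le2m\widetilde{\mathrm{TP}}\le2mr$, and
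$$\sum_{j\in\mathcal S}\ell_j(1-\ell_j)\ge\frac q4\Big(m\widetilde{\mathrm{TP}}-\#\{j:\ell_j\le q/4\}\Big)\ge\frac{q^2mr}{32}.$$
These bounds give (3). ∎

### A.3 Proof of Theorem 1

By Lemma 1, $\mathrm{FDR}\le\mathbb E\bar\ell(\mathcal S)$, with equality for an informed policy and law having the same observed-data distribution. So statements 2 and 3 are equivalent. Clearly 2 implies 1.

Assume 1, and fix $P$ and an informed policy. Represent the proposal and potential outcomes as $\Phi(X,U)$, with $\Phi$ measurable and $U$ an independent uniform. Partition $\mathcal X$ into $R$ cells of equal probability, and attach an independent uniform to each cell. Replace each unit's $U$ by the uniform of its cell. Logged treatments are still drawn from $\pi_0$.

Given the cell uniforms, the units are i.i.d. and the target policy is deterministic. So the FDR of this experiment is at most $q$. When the $n+m$ covariates occupy distinct cells, the experiment has the same conditional law as the original one. The original FDR is therefore at most $q+\binom{n+m}2/R$. Let $R\to\infty$. ∎

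### A.4 Proof of Theorem 2

Use the least favorable law and policy of Lemma 1. Given the observed data and seed, $\mathrm{TP}$ has mean $\widetilde{\mathrm{TP}}$ and variance at most $1/(4m)$.

Let $W$ be the Wasserstein-1 distance between the empirical law of the $\ell_j$ and their true law. It equals the $L^1$ distance between the distribution functions on $[0,1]$, so $\mathbb EW\le1/(2\sqrt m)$.

Fix the data and seed. Couple a uniform index $I\in\{1,\dots,m\}$ with a fresh test pair so that $\mathbb E|\ell_I-\ell(X,T)|=W$. Then $\phi=\mathbb P(I\in\mathcal S\mid X,T)$ satisfies
$$\mathbb E\phi=|\mathcal S|/m,\qquad \Big|\mathbb E[\phi\ell]-\frac1m\sum_{j\in\mathcal S}\ell_j\Big|\le W.$$
If $|\mathcal S|/m\ge m^{-1/4}$, this $\phi$ is feasible at level $\bar\ell(\mathcal S)+m^{1/4}W$. In all cases, therefore,
$$\widetilde{\mathrm{TP}}\le\beta\big(\bar\ell(\mathcal S)+m^{1/4}W\big)+W+m^{-1/4}.$$
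Since $\bar\beta$ is concave and nondecreasing, Jensen's inequality and Theorem 1 give the first claim.

The set of pairs $(\mathbb E\phi,\mathbb E[\phi\ell])$ is compact, so $\beta$ is right-continuous. Choose $\gamma>0$ with $\beta(q+2\gamma)\le\beta(q)+\varepsilon/2$. Then
$$\mathbb P(\mathrm{TP}\ge\beta(q)+\varepsilon)\le\mathbb P(\bar\ell(\mathcal S)>q+\gamma)+o(1)\le\frac q{q+\gamma}+o(1).\qquad∎$$

### A.5 Proof of Theorem 3

*Step 1: pruning.* This step is due to Jin and Candès (2023b). Fix the data and $j\in\mathcal C$. The set $\mathcal S$ shrinks as $u$ grows, and $j\in\mathcal S$ implies $|\mathcal S|\ge uK_j$. With $u_j=\sup\{u:j\in\mathcal S\}$, it follows that $|\mathcal S|\ge u_jK_j$ for all $u<u_j$. Integrating over $u$ gives
$$\mathrm{FDR}\le\sum_j\mathbb E\left[\frac{L_{n+j}\mathbf 1\{p_j\le qK_j/m\}}{K_j}\right].$$

*Step 2: removing the policy.* Fix $j$, and condition on the log and the other test pairs. Write $\mathbf 1\{p_j\le qK_j/m\}/K_j=g(X_{n+j},T_{n+j})$. Let index $0$ denote a fresh logged record. Since $g\ge0$,
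$$\mathbb E[L_{n+j}\,g(X_{n+j},T_{n+j})]\le\mathbb E\sum_tL_{n+j}(t)\,g(X_{n+j},t)=\mathbb E[w_0L_0\,g(X_0,T_0)].$$

*Step 3: exchangeability.* Let $A^+$ be the sum $A$ with record $0$ included. Let $K^+$ be the BH count for the values $A^+(s_{n+l})/(n+1)$, $l\ne j$, together with one zero. Both are symmetric in records $0,\dots,n$. On $\{L_0=1\}$, definition (1) gives
$$g(X_0,T_0)=\mathbf 1\{A^+(s_0)\le y\}/K^+,\qquad y=(n+1)qK^+/m.$$
By exchangeability, the $j$th term in Step 1 is at most
$$\mathbb E\left[\frac{\sum_{i=0}^nw_iL_i\mathbf 1\{A^+(s_i)\le y\}}{(n+1)K^+}\right].$$
The numerator is zero or equals $A^+$ at the largest qualifying score, so it is at most $y$. Each term is thus at most $q/m$. ∎

### A.6 Proof of Theorem 4

*Part 1.* Whatever the proposals are, a feasible set has
$$\mathrm{FDP}\le\frac{qN(s,h)}{m\,b(h)}\le\frac{qZ}{1+\delta}.$$
Lemma 2 gives $\mathbb EZ\le1+\delta$.

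*Part 2.* Let $\phi$ attain $\beta(q)$. We may set $\phi=0$ on $\{\ell=1\}$. Mixing $\phi$ with a small amount of $\mathbf 1\{\ell<q\}$ makes the constraint strict and loses less than $\varepsilon/2$ of the objective.

The law of a test pair is atomless. Lyapunov's convexity theorem therefore gives a set $E\subseteq\{\ell<1\}$ whose indicator has the same values of $\mathbb E\phi$ and $\mathbb E[\phi\ell]$. On $E$ we have $\eta=\pi\ell$, so
$$H(E)<qG(E),\qquad G(E)-H(E)>\beta(q)-\varepsilon/2.$$
The algebra approximates $E$ under the product of $P_X$ and counting measure, which bounds both $G$ and $H$. Hence some $E_i$ satisfies the same strict inequalities.

Apply Lemma 3 to its score with $\tau=0$ and a small fixed $z$. This gives $\mathbb P(\hat\beta\ge\beta(q)-\varepsilon/2)\to1$. Since $\delta\to0$, inequality (2) and Lemma 2 finish the proof. ∎

### A.7 Proof of Theorem 5

Define scores $s^t(x,t')=x$ if $t'=t$, and $s^t(x,t')=2$ otherwise. Write $\beta=2q(1-q)r$.

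**Part 1.** Set the first test unit aside, and let $t$ be its proposal. Run Algorithm 1 with score $s^t$ on the other units. Conditioning on the first unit and applying Theorem 3 proves validity.

Since $\Delta\le1$, we may assume $Mr$ is large. Discarding one unit costs relative power $1/m$ and changes $M$ by a bounded factor. We therefore write $m$ for the remaining batch size.

All weights equal $k$. Suppose BH applied to $(p_j)$ rejects $K$ units, including $j$. Then $(p_l^{(j)})_l$ is obtained by lowering only rejected $p$-values, so $K_j=K$. It follows that $\kappa\ge K$, and $\mathcal S$ contains the BH set.

For $\tau\in[qr,r]$, we have $H(\tau)=\tau^2/(2r)$. Among units with $X<\tau$, define $\xi_1,\xi_2,\xi_3$ by writing:

- the number of logged failures under $t$ as $(n/k)H(\tau)(1+\xi_1(\tau))$;
- the number of test failures as $mH(\tau)(1+\xi_2(\tau))$;
- the number of test successes as $m(\tau-H(\tau))(1+\xi_3(\tau))$.

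As $\tau$ decreases, the $\xi_i$ are mean-zero martingales in their joint filtration. By Doob's inequality, $\xi^*=\sup_{i,\tau}|\xi_i(\tau)|$ satisfies $\mathbb E(\xi^*)^2\le C/(Mr)$.

BH selects every unit with $X<\tau$ whenever
$$H(\tau)(1+\xi_1)+k/n\le qH(\tau)(1+\xi_2)+q(\tau-H(\tau))(1+\xi_3).\tag{5}$$
Let $\hat\tau$ be the largest $\tau\in[qr,r]$ satisfying (5), or $qr$ if there is none. This is a stopping time for the reversed filtration.

Suppose $\xi^*\le c'$, for a small constant $c'$. Then (5) holds at $qr$ and fails at $r$. Its left side jumps by $k/n$ and its right side is nondecreasing, so the two sides differ by at most $k/n\le 2/M$ at $\hat\tau$. Solving for $y=\hat\tau/(2r)$ gives
$$y=\frac{q(1+\xi_3)}{1+\xi_1-q\xi_2+q\xi_3}+O\Big(\frac1{Mr}\Big),\qquad\mathrm{TP}\ge2ry(1-y)(1+\xi_3),$$
with the $\xi_i$ evaluated at $\hat\tau$. By Taylor's theorem, there are coefficients $a_i$ depending only on $q$ such that
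$$\mathrm{TP}\ge\beta+r\sum_ia_i\xi_i(\hat\tau)-Cr(\xi^*)^2-C/M.$$
After enlarging $C$, this also holds when $\xi^*>c'$, because the right side is then negative. Optional stopping removes the linear term in expectation. Hence $\mathbb E\,\mathrm{TP}\ge\beta-C/M$.

**Part 2.** Use the scores $s^0$ and $s^1$. For $C\omega(r)\le z\le1/2$, apply Lemma 3 with $s^t$ and $\tau=2q(1-z)r$. Then $G=\tau$, $H=(1-z)qG$ and $G-H-zG=\beta(1-z)^2$. Thus, for some $c'>0$ depending only on $q$,
$$\mathbb P\big(\hat\beta<\beta(1-2z)\big)\le2e^{-c'Mrz^2}.$$
Integrating over $z$ gives $\mathbb E\min\{\hat\beta,\beta\}\ge\beta(1-C\omega(r))$. By (2) and $\mathrm{TP}\ge0$,
$$\mathrm{TP}\ge\min\{\hat\beta,\beta\}-C\beta(Z-1)_+.$$
Lemma 2 and $\delta\le C\omega(r)$ complete this part.

**Part 3.** Assume $\omega(r)\le c$ and $\Delta(r)<c\,\omega(r)$. Put $\epsilon=\omega(r)/2$. Since $1/(mr)\le\omega(r)^2$, we have $\Delta'(r)\le4c\epsilon$. The constants $c_1,c_2,c_3$ below depend only on $q$, and $c$ is chosen small in terms of them.

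*Step 1: the adversary.* Let $P$ have binary outcomes that are independent across treatments given $X$. Treatment $0$ has scale $1$, treatment $1$ has scale $r$, and any other treatment always fails. Write $\eta=\eta(\cdot,1)$. Let $P'$ agree with $P$, except that treatment $1$ has risk $\eta'=\eta+\epsilon\eta(1-\eta)$.

Let $O$ denote the log and the test covariates, and let $\mathbf L=(L_{n+j}(1))_j$. Define two functions by averaging over the seed:

- $F_1(O,\mathbf L)$ is the FDP when treatment $1$ is proposed to everyone;
- $F_0(O)$ is the mean of $\eta(X_{n+j},0)$ over the set selected when treatment $0$ is proposed to everyone, taken as zero for the empty set.

These functions are the same under $P$ and $P'$. Put $d=F_1-F_0$. Consider the AI that proposes treatment $1$ to everyone if $d>0$, and treatment $0$ otherwise. Its FDR is $\mathbb E\max\{F_0,F_1\}$, which is at most $q$ under both laws. Lemma 4 now gives
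$$\mathbb E_P[d_-]\le q-\mathbb E_PF_1\le C\Delta'(r),\tag{6}$$
$$\mathbb E_Q[d_+]\le q-\mathbb E_QF_0\le C\Delta'(1)\qquad\text{for }Q\in\{P,P'\}.\tag{7}$$

*Step 2: a hybrid law.* Draw $(O,\mathbf L)$ from $P$. Form $\mathbf L'$ by independently changing each zero to a one with probability $\epsilon\eta(X_{n+j})$. Under the law $\tilde P$ of $(O,\mathbf L')$, the log follows $P$ and the batch follows $P'$.

Let $\mathcal S$ be the set selected when treatment $1$ is proposed to everyone, and let $\mathcal G$ be the event (3). Both depend only on $O$ and the seed. Then
$$d(O,\mathbf L')-d(O,\mathbf L)\ge\Xi:=\mathbb E_{\rm seed}\Big[\frac{\mathbf 1_{\mathcal G}}{1\vee|\mathcal S|}\sum_{j\in\mathcal S}(\mathbf L'_j-\mathbf L_j)\Big].$$
Given $O$, the differences $\mathbf L_j'-\mathbf L_j$ are independent Bernoulli variables with means $\epsilon\eta(1-\eta)$. Lemma 4 and Jensen's inequality therefore give
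$$\mathbb E\,\Xi\ge\frac{q^3\epsilon}{128},\qquad\mathbb E\,\Xi^2\le\epsilon^2+\frac{2\epsilon}{qmr}\le C\epsilon^2.$$
By the Paley–Zygmund inequality, $\mathbb P(\Xi\ge2c_1\epsilon)\ge2c_2$. For small $c$, inequality (6) and Markov's inequality give $\mathbb P(d(O,\mathbf L)<-c_1\epsilon)\le c_2$. Hence $\tilde P(d\ge c_1\epsilon)\ge c_2$.

*Step 3: change of measure.* We have $\int_0^1\eta(1-\eta)=r/6$ and $\eta'(1-\eta')\ge\eta(1-\eta)/2$. For the laws of $(O,\mathbf L)$, it follows that
$$1+\chi^2(\tilde P\,\|\,P)=\Big(1+\frac{\epsilon^2r}6\Big)^m,\qquad1+\chi^2(\tilde P\,\|\,P')\le\Big(1+\frac{\epsilon^2r}{3k}\Big)^n.$$
Since $\min\{m,n/k\}\le2M$, one of these is at most $e^{M\epsilon^2r}=(e/r)^{1/4}$. For the corresponding $Q$, the Cauchy–Schwarz inequality gives
$$Q(d\ge c_1\epsilon)\ge c_2^2\,(r/e)^{1/4}.$$
Combining this with (7) and $\omega(r)\ge r^{-1/2}\omega(1)$ yields $\Delta'(1)\ge c_3r^{-1/4}\omega(1)$. Finally, $1/m\le\omega(1)^2\le c\,\omega(1)$. Taking $c\le c_3/2$ gives $\Delta(1)\ge c\,r^{-1/4}\omega(1)$. ∎
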